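\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bx}{\mathbf x}

\title{Short proofs for multiscale losses and multirate gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of He, Liu and Tsai for multirate gradient descent, with their conditions on the iteration numbers and their contraction factor. We divide each gradient step by its effect on the slowest eigenmode. The conditions then imply that a sequence of numbers increases to $1$, and the theorem follows from this one chain of inequalities. The same chain gives their extension to convex losses. We also derive their multiscale expansion of the gradient of a deep network from a single Lipschitz estimate, without decomposing the layers.
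\end{abstract}

\section{Introduction}

When the features of a dataset have very different spreads in different directions, a model fitted to it has very different curvatures in different directions. A constant learning rate must be small enough for the largest curvature, and it then makes little progress along the smallest. If the curvatures fall into separated groups, one can give each group its own learning rate and use many short steps to undo the growth caused by a long one.

He, Liu and Tsai~\cite{HLT} developed this picture in two parts. They expanded the loss gradient of a neural network in the scales of the data. They then introduced multirate gradient descent (MrGD) and proved the result that we regard as their main theorem~\cite[Theorem~3.4]{HLT}: under explicit conditions on the numbers of steps, one cycle contracts every eigenmode of a quadratic loss at least as much as it contracts the mode of the smallest eigenvalue. The conditions involve two families of quotients of logarithms. What do these quotients express?

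They are easy to read once each step is measured relative to that slowest mode. Let $B_i$ be the relative damping of group $i$ by its own steps, multiplied by its relative growth under all longer steps. The conditions give
\[
B_1\le B_2\le\dots\le B_m=1 .
\]
The shorter steps have relative factors at most $1$ and can be discarded. This is the whole argument.

The contributions are as follows.
\begin{enumerate}
\item We prove the main theorem in this way, with no loss in the thresholds or the rate (Theorem~\ref{thm:main}, Appendix~\ref{app:main}). The only outside fact used is the spectral theorem.
\item We obtain the convex extension from the same inequality and one identity for the error (Theorem~\ref{thm:convex}).
\item We prove the gradient expansion, which the appendix of~\cite{HLT} also calls a main theorem, in two paragraphs (Theorem~\ref{thm:expansion}). The coefficients are unchanged, and the forward and backward layerwise decompositions are no longer needed.
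\end{enumerate}

\subsection{Related Work}

\paragraph{Multiscale structure of the loss.}
Kong and Tao~\cite{KT} studied gradient descent on objectives with an additive multiscale structure. The expansion for general deep networks is due to~\cite{HLT}. Its proof builds separate expansions for the hidden layers, the activation derivatives, the backpropagated vectors and the target, first for two scales and then for many. Its last step sums over truncations of the input. We keep that last step and remove the preparation.

\paragraph{Long steps and spectral gaps.}
The analysis of variable steps through a polynomial of the Hessian is classical; see Young~\cite{Young} and the survey~\cite{AP}. Stabilizing a long explicit step by short ones across a spectral gap appears in Gear and Kevrekidis~\cite{GK} and in Eriksson, Johnson and Logg~\cite{EJL}. Goujaud et al.~\cite{Goujaud} treat cyclical steps with momentum for spectra in two intervals.

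The closest earlier algorithm is the Big-Step-Little-Step method of Kelner et al.~\cite{BSLS}. For a fixed number of non-interacting scales it already attains the order of complexity in Corollary~\ref{cor:cost}. We borrow their observation that short steps do no harm to the flatter components. They analyze one prescribed schedule and bound all growth in terms of the global condition number. Their theorem does not give the thresholds or the exact factor considered here.

The only earlier proof of Theorem~\ref{thm:main} that we know is in~\cite[Appendix~D.1]{HLT}. From it we take the bounds at the endpoints of each group and the comparison of neighboring groups, which is built into the hypothesis. What we add is the normalization. It allows short steps to be discarded, as in~\cite{BSLS}, while keeping the exact factor of~\cite{HLT}.

\section{The loss landscape}

Consider a scalar network with activation $\psi$ and its least squares loss for a target $g$:
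\begin{gather*}
f^0(\bx)=\bx,\qquad f^\ell=\psi(W^\ell f^{\ell-1}+b^\ell)\quad(\ell=1:L),\qquad f=W^{L+1}f^L,\\
\cL=\frac1{2N}\sum_{s=1}^N\big(f(\bx_s)-g(\bx_s)\big)^2 .
\end{gather*}
The input consists of blocks numbered $0:m$. Let $P_k$ keep the blocks $0:k$ and set the others to zero.

\begin{assumption}\label{asm:data}
The samples are $\bx_s=(x_s^0,\varepsilon x_s^1,\dots,\varepsilon^m x_s^m)$, with $0<\varepsilon\le1$ and $\|x_s^k\|\le R$. The target $g$ is Lipschitz on a fixed bounded set $\Omega$ containing every $P_k\bx_s$. The parameters lie in a fixed bounded set $\mathcal W$. Both $\psi$ and $\psi'$ are Lipschitz on bounded intervals.
\end{assumption}

This is the regularity used in~\cite[Appendix~B]{HLT}, with a Lipschitz target in place of a $C^1$ target. Fix $\ell\in\{1,\dots,L\}$ and put $D^j=\operatorname{diag}\psi'(W^jf^{j-1}+b^j)$. By the chain rule, $\partial\cL/\partial W^\ell$ is the sample mean of $G=uvw$, where
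\begin{equation}\label{eq:uvw}
u=f-g,\qquad v=D^\ell(W^{\ell+1})^T\cdots D^L(W^{L+1})^T,\qquad w=(f^{\ell-1})^T .
\end{equation}
The vector $v$ is called $\widetilde\lambda^\ell$ in~\cite{HLT}. For $h\in\{u,v,w\}$, write $h_k=\varepsilon^{-k}\big(h(P_k\bx)-h(P_{k-1}\bx)\big)$. The coefficients of~\cite{HLT} are $A_0^\ell(\bx)=G(P_0\bx)$ and, for $k=1:m$,
\begin{equation}\label{eq:Ak}
A_k^\ell(\bx)=u_kvw+uv_kw+uvw_k+\varepsilon^k(uv_kw_k+u_kvw_k+u_kv_kw)+\varepsilon^{2k}u_kv_kw_k,
\end{equation}
where the factors without subscripts are evaluated at $P_{k-1}\bx$.

\begin{theorem}[{\cite[Theorem~2.4]{HLT}}]\label{thm:expansion}
Under Assumption~\ref{asm:data},
\[
\frac{\partial\cL}{\partial W^\ell}=\frac1N\sum_{s=1}^N\sum_{k=0}^m\varepsilon^kA_k^\ell(\bx_s).
\]
The coefficient $A_k^\ell(\bx_s)$ depends on the sample only through its blocks $0:k$. It is bounded uniformly in $\varepsilon$, the sample and the parameters in $\mathcal W$.
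\end{theorem}
\begin{proof}
The terms are increments of the Lipschitz function $G$; see Appendix~\ref{app:expansion}.
\end{proof}

\section{Multirate gradient descent}

One cycle of MrGD takes $n_m$ gradient steps with learning rate $\eta_m$, then $n_{m-1}$ steps with rate $\eta_{m-1}$, and so on down to $n_1$ steps with rate $\eta_1$. We write $\theta^k$ for the iterate after $k$ cycles and $\theta^*$ for the minimizer. Norms are Euclidean norms and the operator norms they induce.

\subsection{Multirate gradient descent for quadratic problems}

Let $\cL(\theta)=\frac12\theta^TA\theta-g^T\theta$, with $A$ symmetric positive definite. Its eigenvalues form $m$ groups. Group $i$ has largest member $\sigma_i$ and smallest member $\mu_i$, and
\begin{equation}\label{eq:groups}
\sigma_1\ge\mu_1>\sigma_2\ge\mu_2>\dots>\sigma_m\ge\mu_m>0 .
\end{equation}
Each cycle multiplies the error by
\[
S=\prod_{j=1}^m(I-\eta_jA)^{n_j}.
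\]
The case $m=1$ is ordinary gradient descent, so we take $m\ge2$.

\begin{assumption}\label{asm:rates}
The learning rates satisfy
\[
\text{(a)}\quad 0<\eta_j\le1/\sigma_j\ \text{ and }\ \eta_j\mu_j<1,
\qquad\qquad
\text{(b)}\quad \eta_j(\sigma_i+\mu_i)>2\ \text{ for } j>i .
\]
\end{assumption}

\begin{remark}
The standing hypotheses of~\cite{HLT} imply Assumption~\ref{asm:rates}. They include $\eta_j\le1/\sigma_j$, and $\eta_j\mu_j<1$ is needed for the logarithms below to exist. The separation of scales is expressed in~\cite[Remark~3.2]{HLT} as $\eta_j\sigma_i\gg1$ for $j>i$. Already $\eta_j\sigma_i\ge2$ gives (b).
\end{remark}

For $i=1:m-1$ and $j=i+2:m$, define
\begin{equation}\label{eq:F}
\begin{gathered}
\Delta_i=\log\frac{1-\eta_i\mu_{i+1}}{1-\eta_i\mu_i}>0,\\
F_{i,i+1}=\frac1{\Delta_i}\log\frac{|1-\eta_{i+1}\sigma_i|}{1-\eta_{i+1}\mu_{i+1}},\qquad
F_{i,j}=\frac1{\Delta_i}\log\frac{|1-\eta_j\sigma_i|}{|1-\eta_j\sigma_{i+1}|}.
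\end{gathered}
\end{equation}
These are exactly the constants of~\cite{HLT}. That paper writes them with $r_i=\sigma_{i+1}/\sigma_i$, $\kappa_i=\sigma_i/\mu_i$ and $R_i^j=\eta_j\sigma_i$. The two forms agree because $R_i^j\kappa_i^{-1}=\eta_j\mu_i$ and $|r_i-R_{i+1}^j|/r_i=|1-\eta_j\sigma_i|$.

\begin{theorem}[{\cite[Theorem~3.4]{HLT}}]\label{thm:main}
Under Assumption~\ref{asm:rates}, let $n_1,\dots,n_m$ be nonnegative integers with
\begin{equation}\label{eq:n}
n_i\ge\Big\lceil\sum_{j=i+1}^m n_jF_{i,j}\Big\rceil,\qquad i=1:m-1 .
\end{equation}
Then
\[
\|S\|=\rho:=\prod_{j=1}^m(1-\eta_j\mu_m)^{n_j}=\prod_{j=1}^m\big(1-R_m^j\kappa_m^{-1}\big)^{n_j}.
\]
\end{theorem}
\begin{proof}
Divide each factor of $S$ by its value on the slowest mode; see Appendix~\ref{app:main}.
\end{proof}

The statement in~\cite{HLT} is the inequality $\|S\|\le\rho$ for $n_m=1$.

\begin{remark}
The normalization turns a question about a rate into one about stability. Indeed,
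\[
\frac{I-\eta_jA}{1-\eta_j\mu_m}=I-\widehat\eta_j(A-\mu_mI),\qquad \widehat\eta_j=\frac{\eta_j}{1-\eta_j\mu_m}.
\]
Thus $S/\rho$ is itself an MrGD cycle, for the semidefinite matrix $A-\mu_mI$, and we only have to show that it does not expand. Steps that do not expand a group can then be ignored on that group. The proof in~\cite{HLT} carries these steps along and compares them across groups by an auxiliary lemma. It treats the remaining steps by downward induction, dividing $n_i$ into real shares $n_jF_{i,j}$ and solving an inequality for each share. Appendix~\ref{app:main} replaces all of this by one rearrangement of~\eqref{eq:n}.
\end{remark}

\begin{remark}
Part (b) of Assumption~\ref{asm:rates} cannot simply be omitted. Take the groups $\{100,50\}$, $\{3/2\}$, $\{1/2\}$ and the rates $1/100$, $(1+\tau)/100$, $1$. Then $F_{2,3}=0$, $F_{1,3}$ is independent of $\tau$, and $F_{1,2}\to-\infty$ as $\tau\downarrow0$. So $n_1=n_2=n_3=1$ satisfies~\eqref{eq:n} for small $\tau$, yet the mode of the eigenvalue $50$ grows by the factor $49(1-\tau)/4$. This example lies outside the regime of~\cite{HLT}.
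\end{remark}

\subsubsection{Comparison with a constant learning rate}

\begin{corollary}[{cf.~\cite[Corollaries~3.8 and~3.9]{HLT}}]\label{cor:cost}
Suppose that $\kappa_i=\kappa_c$, $r_i=r$ and $\eta_i=1/(\eta\sigma_i)$ for all $i$, where $\eta\ge1$, $\eta\kappa_c>1$ and $r\le1/(2\eta)$. Put $M=1+\lceil2\eta\kappa_c\log(2/r)\rceil$. The schedule $n_m=1$, $n_i=M\sum_{j>i}n_j$ has $(M+1)^{m-1}$ steps per cycle, and $\|S\|\le1-1/(\eta\kappa_c)$.
\end{corollary}
\begin{proof}
Every $F_{i,j}$ is at most $M$; see Appendix~\ref{app:cost}.
\end{proof}

For fixed $m$, $\eta$ and $\kappa_c$, halving the error therefore takes $\cO(|\log r|^{m-1})$ steps. With a constant learning rate, the worst case takes a number of steps of order $r^{1-m}$.

\subsection{Multirate gradient descent for convex problems}

\begin{assumption}\label{asm:convex}
The loss $\cL\in C^2(\bbR^d)$ is strongly convex. In a fixed orthonormal basis, divided into $m$ blocks, its Hessian satisfies
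\[
\mu_iI\preceq[\nabla^2\cL(\theta)]_{ii}\preceq\sigma_iI,\qquad \big\|[\nabla^2\cL(\theta)]_{ij}\big\|\le\delta\quad(i\ne j)
\]
for all $\theta$, where $\mu_i$ and $\sigma_i$ satisfy~\eqref{eq:groups}.
\end{assumption}

Let $q_{ij}=\max_{\mu_i\le t\le\sigma_i}|1-\eta_jt|$. Under Assumption~\ref{asm:rates}, this equals $1-\eta_j\mu_i$ for $j\le i$ and $\eta_j\sigma_i-1$ for $j>i$. As in~\cite{HLT}, set
\[
C_i^j=\prod_{l=1}^jq_{il}^{n_l},\qquad E_i^j=\sum_{s=0}^{n_j-1}q_{ij}^s .
\]

\begin{theorem}[{\cite[Theorem~3.11]{HLT}}]\label{thm:convex}
Suppose that Assumptions~\ref{asm:rates} and~\ref{asm:convex} and condition~\eqref{eq:n} hold. If all iterates of the $k$-th cycle, including its starting point, lie within distance $C$ of $\theta^*$, then
\[
\|\theta^k-\theta^*\|\le\rho\,\|\theta^{k-1}-\theta^*\|+\delta mC\max_{i=1:m}\Gamma_i,
\qquad \Gamma_i=\sum_{j=1}^m\eta_jC_i^{j-1}E_i^j .
\]
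In particular, if $\delta=0$, every cycle contracts the error by a factor of at most $\rho$.
\end{theorem}
\begin{proof}
Treat the off-diagonal blocks as a forcing term; see Appendix~\ref{app:convex}.
\end{proof}

\begin{remark}
We have adjusted the printed statement in two places. The sum in~\cite{HLT} has $E_i^{j-1}$ in place of $E_i^j$, so its first term contains the undefined $E_i^0$. We use the index produced by the recursion in that paper. We also state the bound on the starting point, which the proof there uses. That proof ends with the relation $\|e\|=\sum_i\|[e]_i\|$ between a vector and its blocks, which fails for the Euclidean norm. Our argument avoids this step.
\end{remark}

\section{Conclusion}

Measured relative to the slowest mode, the MrGD conditions form a monotone chain that ends at $1$. This gives the exact contraction factor for quadratic losses and the leading term for convex ones. The multiscale expansion of the gradient needs only the Lipschitz dependence of a sample's gradient on that sample.

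\appendix

\section{Proof of the multiscale expansion (Theorem~\ref{thm:expansion})}\label{app:expansion}

\begin{proof}
The seven terms of~\eqref{eq:Ak} come from multiplying out one product:
\[
\varepsilon^kA_k^\ell(\bx)=(u+\varepsilon^ku_k)(v+\varepsilon^kv_k)(w+\varepsilon^kw_k)-uvw=G(P_k\bx)-G(P_{k-1}\bx).
\]
Hence $A_k^\ell$ involves only the blocks $0:k$, and $\sum_{k=0}^m\varepsilon^kA_k^\ell(\bx)$ telescopes to $G(\bx)$. Averaging over the samples gives the expansion.

Lipschitz functions on the bounded set $\Omega\times\mathcal W$ are bounded. This class is therefore closed under sums, under products (since $|ab-a'b'|\le|a||b-b'|+|b'||a-a'|$), and under applying $\psi$ or $\psi'$. By~\eqref{eq:uvw}, each entry of $G$ is built from the coordinates and $g$ by finitely many of these operations. So $G$ is bounded and $K$-Lipschitz on $\Omega\times\mathcal W$ for some $K$. Neither bound depends on $\varepsilon$, which does not occur in $G$. Thus $A_0^\ell$ is bounded, and for $k\ge1$,
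\[
\|A_k^\ell(\bx_s)\|\le K\varepsilon^{-k}\|P_k\bx_s-P_{k-1}\bx_s\|=K\|x_s^k\|\le KR .\qedhere
\]
\end{proof}

\section{Proofs of the convergence results}

\subsection{Proof of Theorem~\ref{thm:main} (quadratic problems)}\label{app:main}

\begin{proof}
Put
\[
\phi_j(t)=\left(\frac{|1-\eta_jt|}{1-\eta_j\mu_m}\right)^{n_j},\qquad B_i=\phi_i(\mu_i)\prod_{j>i}\phi_j(\sigma_i).
\]
By Assumption~\ref{asm:rates}(a), $\phi_j$ is nonincreasing on $[\mu_m,\sigma_j]$, with $\phi_j(\mu_m)=1$. Multiplying~\eqref{eq:n} by $\Delta_i$ and exponentiating gives
\[
\frac{\phi_i(\mu_{i+1})}{\phi_i(\mu_i)}\ \ge\ \frac{\phi_{i+1}(\sigma_i)}{\phi_{i+1}(\mu_{i+1})}\prod_{j>i+1}\frac{\phi_j(\sigma_i)}{\phi_j(\sigma_{i+1})},
\qquad\text{that is,}\qquad B_i\le\phi_i(\mu_{i+1})B_{i+1}.
\]
Hence $B_1\le\dots\le B_m=1$.

Let $t\in[\mu_i,\sigma_i]$. Monotonicity gives $\phi_j(t)\le1$ for $j<i$ and $\phi_i(t)\le\phi_i(\mu_i)$. For $j>i$, Assumption~\ref{asm:rates}(b) places the root $1/\eta_j$ to the left of the midpoint of $[\mu_i,\sigma_i]$, so $\phi_j(t)\le\phi_j(\sigma_i)$. Therefore
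\begin{equation}\label{eq:key}
\prod_{j=1}^m\ \max_{[\mu_i,\sigma_i]}\phi_j\ \le\ B_i\ \le\ 1,\qquad i=1:m .
\end{equation}
By the spectral theorem, $\|S\|/\rho$ is the maximum of $\prod_j\phi_j(\lambda)$ over the eigenvalues $\lambda$ of $A$. This product is at most $1$ by~\eqref{eq:key}, and it equals $1$ at $\lambda=\mu_m$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cost} (number of steps)}\label{app:cost}

\begin{proof}
For $j>i$ we have $\eta_j\sigma_i\ge1/(\eta r)\ge2$, so Assumption~\ref{asm:rates} holds. Put $a=1/(\eta\kappa_c)<1$. Since $r\le1/2$, we have $\Delta_i=\int_{ra}^a(1-s)^{-1}ds\ge a/2$. Using $1/\eta-r\le1-ra$, and writing $y=\eta_j\sigma_{i+1}\ge2$ for $j\ge i+2$, we get
\[
\Delta_iF_{i,i+1}=\log\frac{1/\eta-r}{r(1-a)}\le\Delta_i+\log\frac1r,\qquad
\Delta_iF_{i,j}=\log\frac{y/r-1}{y-1}\le\log\frac2r .
\]
So every $F_{i,j}$ is at most $M$, and the schedule satisfies~\eqref{eq:n}. Its length follows from $\sum_{j\ge i}n_j=(M+1)\sum_{j>i}n_j$. Finally, $\|S\|=\rho\le1-\eta_m\mu_m=1-a$.
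\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex} (convex problems)}\label{app:convex}

\begin{proof}
Let $h_1,\dots,h_n$ be the learning rates of the cycle in order of use, and let $e_0,\dots,e_n$ be the errors. Then $e_t=(I-h_tH_t)e_{t-1}$, where $H_t=\int_0^1\nabla^2\cL(\theta^*+se_{t-1})\,ds$ obeys the bounds of Assumption~\ref{asm:convex}. Write $I-h_tH_t=T_t-h_tX_t$, where $T_t$ is block diagonal and $X_t$ consists of the off-diagonal blocks of $H_t$. Unrolling the recursion (the discrete Duhamel formula) gives
\[
e_n=T_n\cdots T_1e_0-\sum_{t=1}^nh_t\,T_n\cdots T_{t+1}X_te_{t-1}.
\]

When $h_t=\eta_j$, the $i$-th block of $T_t$ has norm at most $q_{ij}$. The scalar inequality~\eqref{eq:key} says that $\prod_jq_{ij}^{n_j}\le\rho$ for every $i$. Hence $\|T_n\cdots T_1\|\le\rho$.

By the Cauchy--Schwarz inequality, each block of $X_te_{t-1}$ has norm at most $\delta\sqrt m\,C$. The steps of rate $\eta_j$ are followed by $n_j-1,\dots,1,0$ further steps of that rate, respectively, and then by all steps of rates $\eta_{j-1},\dots,\eta_1$. So the $i$-th block of the sum has norm at most
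\[
\delta\sqrt m\,C\sum_{j=1}^m\eta_jC_i^{j-1}E_i^j=\delta\sqrt m\,C\,\Gamma_i .
\]
The $m$ blocks are orthogonal, so the whole sum has norm at most $\delta mC\max_i\Gamma_i$.
\end{proof}

\end{document}
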